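\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\sB}{{\mathsf B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\renewcommand{\mid}{\,|\,}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Def}[Lem]{Definition.}
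\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Minimax drift estimation for a two factor model\\[1mm]
above, at and below the Feller boundary}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 62M05, 62G05, 62G10, 60J60.}
\footnote{\textit{Key words and phrases\/}: two factor model, hidden volatility, Feller condition,
minimax rate, sequential estimator, specification test.}

\begin{abstract}
We study a subcritical two factor model in which a hidden square-root process, with drift $a>0$ at the
origin, drives the volatility of a $d$-dimensional diffusion. The drift of this diffusion is Lipschitz,
dissipative and H\"older of order $\beta\geq1$. For continuous time observations on $[0,T]$, we prove that
the minimax rate for estimating it is $T^{-\beta/(2\beta+d)}$ if $a>1/2$, $T^{-\beta/(\beta+d)}$ if $a=1/2$,
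and $T^{-\beta/(d-1+2a)}$ if $a<1/2$. We also determine the rate for every sampling step $\Delta\leq1/T$.
One estimator, which uses no knowledge of the volatility dynamics, attains all these rates.
For $a<1/2$ and continuous time observations, we find the minimax separation rate for testing that the
drift is affine.
\end{abstract}

\section{Introduction}

The subject of this paper is the two factor model
\begin{align}\label{model}
 \begin{cases}
  \dd Y_t=\mu(Y_t)\,\dd t+\sqrt{Y_t}\,\dd L_t,\\
  \dd X_t=f(X_t)\,\dd t+\sqrt{Y_t}\,(\varrho\,\dd L_t+\Sigma\,\dd B_t),
 \end{cases}
 \qquad t\geq0.
\end{align}
Here $L$ and $B$ are independent standard Wiener processes of dimensions $1$ and $d$, $\varrho\in\RR^d$, and
$\Sigma\in\RR^{d\times d}$ is invertible. The functions $\mu$ and $f$ are Lipschitz and mean reverting in
the sense of Section \ref{sec_prel}, and
\[
 a:=\mu(0)>0.
\]
Only $X$ is observed. The value $a=1/2$ is the Feller boundary: $Y$ can reach zero exactly when $a<1/2$.
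For $d=1$, $\mu(y)=a-by$ and $f(x)=m-\theta x$ we get the short rate model of Fong and Vasicek \cite{FonVas}.
If also $\varrho=0$ and $\Sigma=1$, we get the affine two factor model of Barczy, D\"oring, Li and Pap \cite{BDLP}.

For this affine model with $b,\theta>0$, Barczy et al.\ \cite{BDLP} proved asymptotic normality, with rate
$\sqrt T$, of the maximum likelihood estimator when $a>1/2$ and of the least squares estimator of $(m,\theta)$
for all $a>0$. They set aside the joint maximum likelihood estimator at $a=1/2$
\cite[Remark 5.3]{BDLP}, and their likelihood is not available for $a<1/2$. In the latter range, laws with
different drifts need not be equivalent. See Desmettre et al.\ \cite{DLR} for the Heston model, and for
references showing that this range is common in practice. Two questions arise. How much does $X$ reveal about
its drift when $a\leq1/2$? And can the affine form of the drift be checked, or dispensed with? For short rates
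the second question is an old one, see A\"{\i}t-Sahalia \cite{Ait} and Chapman and Pearson \cite{ChaPea}.

We determine the minimax rate for estimating $f$ for every $a>0$ and every $d$. Let $f$ be H\"older of order
$\beta\geq1$, and let $X$ be observed on $[0,T]$ with step $\Delta\leq1/T$, where $\Delta=0$ stands for
continuous time observation. By Theorems \ref{Thm_upper} and \ref{Thm_lower}, the minimax mean absolute error,
at a point or integrated over a cube, has exact order
\begin{align}\label{rates}
 \begin{cases}
  T^{-\frac{\beta}{2\beta+d}} & \text{if $a>1/2$,}\\[1mm]
  \max\big\{(T\log(1/\Delta))^{-\frac{\beta}{2\beta+d}},\;T^{-\frac{\beta}{\beta+d}}\big\} & \text{if $a=1/2$,}\\[1mm]
  \max\big\{(T\Delta^{2a-1})^{-\frac{\beta}{2\beta+d}},\;T^{-\frac{\beta}{d-1+2a}}\big\} & \text{if $a<1/2$,}
 \end{cases}
\end{align}
where the terms containing $\Delta$ vanish for $\Delta=0$. The upper bound is attained by an explicit estimator
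that depends on $\beta$ but not on $\mu$, $\varrho$ or $\Sigma$. The lower bound holds even if these are known
and the whole path of $Y$ is observed.

For $\Delta=0$ the exponent jumps on both sides of $a=1/2$. Below the boundary, the whole function $f$ can be
estimated faster than the parametric rate $T^{-1/2}$ whenever $2\beta>d-1+2a$. For $d=1$ the rate
$T^{-\beta/(2a)}$ is always faster than $T^{-1}$. The gain is not an artefact of continuous time observation:
for $d=1$, $a<1/2$ and $\Delta=1/T$, the rate beats $T^{-1/2}$ as soon as $2\beta(1-2a)>1$.

For $a<1/2$ and $\Delta=0$, Theorem \ref{Thm_test} answers the testing question. The minimax separation rate
from the affine drifts, in the $L^p$-norm on a cube, is
\[
 T^{-\frac{\beta+d/p}{d-1+2a}},\qquad 1\leq p\leq\infty.
\]
A single test attains it for all $a<1/2$, $\beta\geq1$ and $p$, with no logarithmic loss.

Here is a heuristic explanation of \eqref{rates} for $\Delta=0$. A perturbation of $f$ of size $h^\beta$ on a
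ball $A$ of radius $h$ becomes visible when $\int_0^T\one_A(X_t)Y_t^{-1}\,\dd t$ reaches $h^{-2\beta}$.
This integral has order $Th^d$ if $a>1/2$, and $(Th^d)^2$ if $a=1/2$. If $a<1/2$, it becomes infinite once
$X$ is inside $A$ at a zero of $Y$. The zeros are covered by about $Th^{2a-1}$ intervals of length $h$, and on
each of them $X$ moves by about $h$. So the rate is set by a hitting probability of order $Th^{d-1+2a}$,
and not by a balance of bias and variance. This agrees with the theorem of Molchanov and Ostrovskii
\cite{MolOst}, by which, for constant $\mu$, $f=0$ and $\varrho=0$, the trace of $X$ on the zeros of $Y$ is a
stable process of index $1-2a$.

Nonparametric drift estimation for non-degenerate ergodic diffusions is well understood, and its rate is the
first line of \eqref{rates}. See Hoffmann \cite{Hof}, Dalalyan \cite{Dal}, and Dalalyan and Rei\ss\ \cite{DalRei}.
For stochastic volatility models, Comte et al.\ \cite{CGR} estimate the coefficients of the hidden factor, and
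Bel Hadj Khlifa et al.\ \cite{BMRZ} estimate a drift parameter of the observed one. The parametric theory of
\cite{BDLP} was continued by Barczy and Pap \cite{BarPap} and by Bolyog and Pap \cite{BolPap}. For a directly
observed Cox--Ingersoll--Ross process, the special role of $a=1/2$, including the growth of
$\int_0^TY_t^{-1}\,\dd t$ like $T^2$, is known from Overbeck \cite{Ove} and Ben Alaya and Kebaier \cite{BenKeb}.
Ning \cite{Nin} recently proved local asymptotic normality for that process under high frequency sampling for
all $a>1/2$. We know of no earlier minimax result for the function $f$ when $a\leq1/2$.

Several of our tools are borrowed. Stopping a kernel estimator once a prescribed weight has been collected is
the sequential method of Galtchouk and Pergamenshchikov \cite{GalPer}. Local linear drift estimators with a
data-driven bandwidth were studied by Spokoiny \cite{Spo}. The lower bound for discrete data uses coupling by
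change of measure, in the spirit of Arnaudon et al.\ \cite{ATW}, together with the standard two-point and
hypercube reductions, see Tsybakov \cite[Chapter 2]{Tsy}.

We obtain rates, not sharp constants. We do not treat steps $\Delta>1/T$, drifts of $X$ that depend on $Y$, or
the testing problem outside the case $a<1/2$, $\Delta=0$.

The paper is organized as follows. Section \ref{sec_prel} contains the assumptions and some estimates for the
process near $Y=0$. Section \ref{sec_est} constructs the estimator, Section \ref{sec_fill} shows how fast its
weights accumulate, and Section \ref{sec_upper} bounds its risk. The matching lower bounds are proved in Section
\ref{sec_lower}. Section \ref{sec_test} treats the testing problem. The Appendix records a consequence of
Girsanov's theorem.

\section{Preliminaries}\label{sec_prel}

We write $\|x\|$ for the Euclidean norm, $\sB(x,r)$ for a closed ball, $|A|$ for Lebesgue measure, and $\TV$ for
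the total variation distance, with values in $[0,1]$. Let $K:=[0,1]^d$, and let $K^+$ be the set of points at
distance at most $2$ from $K$.

Throughout the paper, $\mu:[0,\infty)\to\RR$ is Lipschitz with a constant $b>0$, and
\[
 a=\mu(0)>0,\qquad \limsup_{y\to\infty}\frac{\mu(y)}{y}<0.
\]
The matrix $\Sigma$ is invertible, and the initial value $(y_0,x_0)\in(0,\infty)\times\RR^d$ is deterministic.

\begin{Def}\label{Def_class}
Let $\beta\geq1$, $R\geq2$ and $\ell:=\lceil\beta\rceil-1$. The class $\cH=\cH(\beta,R)$ consists of the $\ell$
times continuously differentiable functions $f:\RR^d\to\RR^d$ such that
\begin{align}\label{class}
 \|f(0)\|\leq R,\qquad \|f(x)-f(x')\|\leq R\|x-x'\|,\qquad \langle f(x),x\rangle\leq R-\|x\|^2/R
\end{align}
for all $x,x'$, and whose partial derivatives of order $\ell$ are H\"older of order $\beta-\ell$ with constant $R$.
\end{Def}

The observation is $(X_{i\Delta})_{0\leq i\Delta\leq T}$ if $0<\Delta\leq1/T$, and $(X_t)_{t\in[0,T]}$ if
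$\Delta=0$. Put $\kappa:=d-1+2a$, $\nu:=\min\{2a,1\}$ and
\begin{align}\label{hstar}
 h_*=h_*(T,\Delta):=
 \begin{cases}
  T^{-1/(2\beta+d)} & \text{if $a>1/2$,}\\
  \max\{(T\log(1/\Delta))^{-1/(2\beta+d)},\,T^{-1/(\beta+d)}\} & \text{if $a=1/2$,}\\
  \max\{(T\Delta^{2a-1})^{-1/(2\beta+d)},\,T^{-1/\kappa}\} & \text{if $a<1/2$.}
 \end{cases}
\end{align}
Thus \eqref{rates} equals $h_*^\beta$. We have $h_*\to0$ as $T\to\infty$, uniformly in $\Delta\leq 1/T$, and
\begin{align}\label{hlow}
 h_*\geq T^{-1/(d-1+\nu)},\qquad T>1.
\end{align}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on
$d,\mu,\varrho,\Sigma,y_0,x_0,\beta,R$ and on any parameter shown as a subscript. The same holds for the
threshold implicit in ``for large $T$''. In particular, all bounds are uniform in $f\in\cH$ and in $\Delta$.

By the Yamada--Watanabe theorem, the first equation in \eqref{model} has a unique non-negative strong solution.
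The second is then solved path by path, and $(Y,X)$ is a strong Markov process. We write $\PP_f$ and $\EE_f$ to
stress the drift, and $\EE_y$ or $\EE_{y,x}$ when the process starts from another point with $y\geq0$. Let
$(\cF_t)$ be the augmented filtration of $(L,B)$, and let $\cG_t$ be generated by $\cF_t$ and the whole path of
$L$. Then $Y$ is $\cG_0$-measurable and $B$ is a $(\cG_t)$-Wiener process. Put
\[
 V_{s,t}:=\int_s^tY_u\,\dd u,\qquad M_t:=\int_0^t\sqrt{Y_u}\,(\varrho\,\dd L_u+\Sigma\,\dd B_u).
\]

Let $\xi$ have the Gamma distribution with shape $2a$ and scale $1$. For $s,\varepsilon>0$ define
\[
 J(s,\varepsilon):=\EE\frac1{s\xi+\varepsilon}=\int_0^\infty\ee^{-\lambda\varepsilon}(1+\lambda s)^{-2a}\,\dd\lambda,
 \qquad I(\varepsilon):=J(1,\varepsilon).
\]
The function $J$ decreases in both variables, and
\begin{align}\label{Jprop}
 J(s,\varepsilon)=s^{-1}I(\varepsilon/s),\qquad J(s,\varepsilon)\leq(1+s^{-1})I(\varepsilon),\qquad
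 J(s/2,\varepsilon)\leq2J(s,\varepsilon).
\end{align}
The integral formula shows that, for $\varepsilon\in(0,1]$ and up to constant factors,
\begin{align}\label{Iorder}
 I(\varepsilon)\asymp
 \begin{cases}
  1&\text{if $a>1/2$,}\\ \log(\ee/\varepsilon)&\text{if $a=1/2$,}\\ \varepsilon^{2a-1}&\text{if $a<1/2$.}
 \end{cases}
\end{align}

The first lemma collects moment bounds that remain valid when $Y$ starts near zero.

\begin{Lem}\label{Lem_Y}
Let $y\geq0$ and $t,\varepsilon\in(0,1]$.
\begin{enumerate}
\item[{\rm(i)}] For $p\in\RR$ and $0\leq s\leq10t$ we have $\EE_y(Y_s+t)^p\leq C_p(y+t)^p$. For $N>0$ we have
 $\PP_y(\sup_{s\leq1}Y_s\geq N)\leq C(y+1)/N$.
\item[{\rm(ii)}] For $p>0$ we have $\EE_yV_{0,t}^{-p}\leq C_p(t(y+t))^{-p}$.
\item[{\rm(iii)}] For $\lambda\geq0$ we have $\EE_y\ee^{-\lambda Y_t}\leq C(1+\lambda(y+t))^{-2a}$. Moreover,
 \[
  c\,\ee^{-Cy/t}I(\varepsilon)\leq\EE_y\frac1{Y_t+\varepsilon}\leq CJ(y+t,\varepsilon).
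 \]
\item[{\rm(iv)}] For $x\in K^+$ we have $\EE_{y,x}\big(V_{0,t}^2+\sup_{s\leq t}\|X_s-x\|^4\big)\leq Ct^2(y+t)^2$.
\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
(i) Let $\cL\phi(y):=\frac12y\phi''(y)+\mu(y)\phi'(y)$. Since $|\mu(y)|\leq a+by$, the function $\phi(y)=(y+t)^p$
satisfies $\cL\phi\leq C_p\phi/t$. Hence $\ee^{-C_ps/t}(Y_s+t)^p$, $s\geq0$, is a non-negative supermartingale.
This gives the first claim. The maximal inequality with $p=t=1$ gives the second.

(ii) By the comparison theorem \cite[Proposition 5.2.18]{KarShr}, $Y^{(b)}\leq Y\leq Y^{(-b)}$, where $Y^{(b')}$
solves the first equation of \eqref{model} with drift $a-b'y$ and the same initial value. For
$\lambda,\gamma\geq0$ we have the classical formula
\begin{align}\label{laplace}
 \EE_y\exp\Big\{-\lambda Y^{(b')}_t-\gamma\int_0^tY_s^{(b')}\,\dd s\Big\}=\exp\Big\{-yv_t-a\int_0^tv_s\,\dd s\Big\},
\end{align}
where $v'=\gamma-b'v-v^2/2$ and $v_0=\lambda$; see, e.g., Duffie et al.\ \cite{DFS}. Take $b'=b$ and $\lambda=0$.
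Then $v$ increases, so $(1+b)v_s+sv_s^2/2\geq\gamma s$ for $s\leq1$. Hence $v_s\geq c\min\{\gamma s,\sqrt\gamma\}$.
The choice $\gamma=u/(t(y+t))$ yields
\[
 \EE_y\exp\Big\{-\frac{uV_{0,t}}{t(y+t)}\Big\}\leq\exp\{-c\min(u,\sqrt u)\},\qquad u>0.
\]
Multiply by $u^{p-1}$ and integrate over $u$.

(iii) For $\gamma=0$, the right side of \eqref{laplace} equals
\[
 (1+\lambda\sigma)^{-2a}\exp\{-\ee^{-b't}u\},\qquad\text{where}\quad
 \sigma:=\frac12\int_0^t\ee^{-b's}\,\dd s\asymp t,\quad u:=\frac{\lambda y}{1+\lambda\sigma}.
\]
For $b'=b$, bound the exponential by $C(1+u)^{-2a}$ and use $(1+\lambda\sigma)(1+u)=1+\lambda(y+\sigma)$. This
proves the first claim. For $b'=-b$, the bound $u\leq y/\sigma$ gives
$\EE_y\ee^{-\lambda Y_t}\geq c\,\ee^{-Cy/t}(1+\lambda)^{-2a}$. Now integrate both bounds against
$\ee^{-\lambda\varepsilon}\,\dd\lambda$.

(iv) The bound for $V_{0,t}$ follows from (i). By Gronwall's lemma,
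$\sup_{s\leq t}\|X_s-x\|\leq C(t+\sup_{s\leq t}\|M_s\|)$. The Burkholder--Davis--Gundy inequality finishes the proof.
\proofend

\medskip
Put $t_0:=1/(4R)$. Although the noise in \eqref{model} can vanish, $X_t$ has a well behaved density given the
path of $Y$.

\begin{Lem}\label{Lem_dens}
\begin{enumerate}
\item[{\rm(i)}] For any initial value and $0\leq s<t\leq s+t_0$, the conditional law of $X_t$ given $\cG_s$ has a
 density bounded by $CV_{s,t}^{-d/2}$.
\item[{\rm(ii)}] Let $N_0\geq1$, $y+\|x\|\leq N_0$, $t\in[t_0/4,t_0]$ and $\varepsilon\in(0,1]$. Then, for all
 Borel sets $A\subset K^+$,
 \[
  \EE_{y,x}\frac{\one_A(X_t)}{Y_t+\varepsilon}\geq c_{N_0}|A|\,I(\varepsilon).
 \]
\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
(i) By Lemma \ref{Lem_Y}(ii), almost surely $V_{s,t}>0$ for all $s<t$. Given $\cG_s$, the process
$\Gamma_u:=\Sigma\int_s^u\sqrt{Y_r}\,\dd B_r$, $u\in[s,t]$, is Gaussian with independent increments. Its endpoint
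$\Gamma_t$ has covariance matrix $V_{s,t}\Sigma\Sigma^\top$ and is independent of the bridge
$\widetilde\Gamma_u:=\Gamma_u-(V_{s,u}/V_{s,t})\Gamma_t$. For $z\in\RR^d$, let $x_u(z)$, $u\in[s,t]$, solve
\[
 x_u(z)=X_s+\int_s^uf(x_r(z))\,\dd r+\varrho\int_s^u\sqrt{Y_r}\,\dd L_r+\widetilde\Gamma_u+\frac{V_{s,u}}{V_{s,t}}\,z,
\]
and put $\Psi(z):=x_t(z)$. The map $\Psi$ is determined by $\cG_s$ and $\widetilde\Gamma$, and $X_t=\Psi(\Gamma_t)$.
Gronwall's lemma gives $\|x_u(z)-x_u(z')\|\leq\ee^{Rt_0}\|z-z'\|$. Therefore
\[
 \|\Psi(z)-\Psi(z')-(z-z')\|\leq Rt_0\ee^{Rt_0}\|z-z'\|\leq\tfrac12\|z-z'\|.
\]
So $\Psi$ is a bijection of $\RR^d$ with Lipschitz constant at most $3/2$, and its inverse has Lipschitz constant
at most $2$. Thus
\begin{align}\label{vol}
 (2/3)^d|A|\leq|\Psi^{-1}(A)|\leq2^d|A|
\end{align}
for every Borel set $A$. Since the conditional density of $\Gamma_t$ is at most $CV_{s,t}^{-d/2}$, part (i) follows.

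(ii) Take $s=0$. For $N>N_0$ let $E:=\{\sup_{u\leq t}Y_u<N,\ V_{0,t/2}\geq1/N\}\in\cG_0$. Apply the strong Markov
property at the hitting time of $N$, and the Markov property at time $t/2$. By Lemma \ref{Lem_Y} and \eqref{Jprop},
\[
 \EE_y\frac{\one_{E^c}}{Y_t+\varepsilon}
 \leq CI(\varepsilon)\Big(\PP_y\big(\sup_{u\leq t}Y_u\geq N\big)+\PP_y(V_{0,t/2}<1/N)\Big)
 \leq\frac{CN_0}{N}I(\varepsilon).
\]
In view of the lower bound in Lemma \ref{Lem_Y}(iii), we can fix $N$, depending on $N_0$, so that
$\EE_y(\one_E/(Y_t+\varepsilon))\geq c_{N_0}I(\varepsilon)$.

On $E$, the process $\int_0^u\sqrt{Y_r}\,\dd L_r=Y_u-y-\int_0^u\mu(Y_r)\,\dd r$, $u\leq t$, is bounded by $C_{N_0}$.
By Doob's inequality, so is $\widetilde\Gamma$ with conditional probability at least $1/2$. In that case
$\|\Psi(0)\|\leq C_{N_0}$, and hence $\Psi^{-1}(A)\subset\sB(0,C_{N_0})$. On this ball the conditional density of
$\Gamma_t$ is at least $c_{N_0}$, because $1/N\leq V_{0,t}\leq N$. By \eqref{vol},
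$\PP(X_t\in A\mid\cG_0)\geq c_{N_0}|A|$ on $E$. Multiply by $\one_E/(Y_t+\varepsilon)$ and take expectations.
\proofend

\medskip
The next lemma is needed only for the lower bounds. For $h\in(0,1]$ and $t>0$ put
$\vartheta_h(t):=h^d+ht^{-1/2}\one_{\{t\leq t_0\}}$. This function is non-increasing, and for $T\geq1$,
\begin{align}\label{theta}
 \int_0^{T+1}\vartheta_h(t)\,\dd t\leq CTh^d\qquad\text{if }Th^{d-1}\geq1.
\end{align}

\begin{Lem}\label{Lem_occ}
Let $h,\varepsilon\in(0,1]$, $x\in\RR^d$ and $0<t\leq u\leq t+t_0$. Let $\Phi\geq0$ be $\cG_0$-measurable with
$\EE(\Phi\mid\cF_u)\leq1/(Y_u+\varepsilon)$. Then
\[
 \EE\big(\one_{\sB(x,2h)}(X_t)\,\Phi\big)\leq C\vartheta_h(t)I(\varepsilon).
\]
\end{Lem}

\noindent{\bf Proof.}
Put $t':=\min\{t,t_0\}$, $s:=t-t'/2$ and $\Xi:=\min\{1,h^dV_{t-t',s}^{-d/2}\}$. Lemma \ref{Lem_dens}(i) gives
$\PP(X_t\in\sB(x,2h)\mid\cG_0)\leq C\Xi$, and $\Xi$ is $\cF_s$-measurable. By Lemma \ref{Lem_Y}(iii) and
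\eqref{Jprop}, the expectation in question is at most
\[
 C\EE\frac{\Xi}{Y_u+\varepsilon}\leq C\EE\big(\Xi\,J(Y_s+t'/2,\varepsilon)\big)
 \leq CI(\varepsilon)\EE\Big(\Xi\Big(1+\frac1{Y_s+t'/2}\Big)\Big).
\]
If $t>t_0$, the last expectation is at most $Ch^d$ by Lemma \ref{Lem_Y}(ii). If $t\leq t_0$, then
$\Xi\leq hV_{0,t/2}^{-1/2}$. Since $y_0>0$, the Cauchy--Schwarz inequality and Lemma \ref{Lem_Y}(i), (ii) then
bound the last expectation by $Cht^{-1/2}$.
\proofend

\section{Existence and uniqueness of the sequential estimator}\label{sec_est}

In this section and the next, $T$ is large and $0<\Delta\leq1/T$. If the whole path of $X$ is observed, we apply
the construction to the subsample with step $\ee^{-T}$.

We split the increments of $X$ into blocks of ten. Nine of them measure the current noise level, and the tenth
measures the drift. Put $s_i:=10i\Delta$ and $n:=\lfloor T/(10\Delta)\rfloor$. For $0\leq i<n$ let
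\[
 w_i:=\Big(1+\frac1{\Delta^2}\sum_{j=1}^9\|X_{s_i+j\Delta}-X_{s_i+(j-1)\Delta}\|^2\Big)^{-1},\qquad
 Z_i:=\frac{X_{s_{i+1}}-X_{s_{i+1}-\Delta}}{\Delta}.
\]
For a Borel set $A\subset K^+$ and $H>0$, define the total weight and, recursively, the truncated weights by
\[
 S(A):=\sum_{i<n}w_i\one_A(X_{s_i}),\qquad
 \alpha_i=\alpha_i(A,H):=\one_A(X_{s_i})\min\Big\{w_i,\;H-\sum_{j<i}\alpha_j\Big\}.
\]
Then $\sum_i\alpha_i=\min\{S(A),H\}$. The corresponding error term is
\[
 D(A,H):=\frac1H\sum_{i<n}\alpha_i(A,H)\big(Z_i-f(X_{s_i})\big).
\]

Let $q$ be the dimension of the space of real polynomials on $\RR^d$ of degree at most $\ell$. Fix
$u_1,\dots,u_q\in\sB(0,1/2)$ such that these polynomials are determined by their values at the $u_k$. All norms on
this space are equivalent. Hence there is $\delta\in(0,1/2)$, depending only on $d$ and $\ell$, such that
\begin{align}\label{unisolvent}
 \sup_{\sB(0,1)}|P|\leq C\max_{k\leq q}\Big|\int P\,\dd\pi_k\Big|
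\end{align}
for all such polynomials $P$ and all probability measures $\pi_k$ on $\sB(u_k,\delta)$.

For $x\in K$ and $h\in\{1,1/2,1/4,\dots\}$, put $A_k:=\sB(x+hu_k,\delta h)$. We call $h$ \emph{admissible} at $x$ if
\[
 S(A_k)\geq h^{-2\beta},\qquad k=1,\dots,q.
\]
Since $w_i\leq1$, only finitely many $h$ are admissible.

\begin{Lem}\label{Lem_exist}
If $h$ is admissible at $x$, then there is a unique $\RR^d$-valued polynomial $\widehat P_h$ of degree at most
$\ell$ with
\begin{align}\label{esteq}
 \sum_{i<n}\alpha_i(A_k,h^{-2\beta})\big(Z_i-\widehat P_h(X_{s_i})\big)=0,\qquad k=1,\dots,q.
\end{align}
For $f\in\cH$ it satisfies
\[
 \|\widehat P_h(x)-f(x)\|\leq Ch^\beta+C\max_{k\leq q}\|D(A_k,h^{-2\beta})\|.
\]
\end{Lem}

\noindent{\bf Proof.}
The masses $h^{2\beta}\alpha_i(A_k,h^{-2\beta})$, placed at the points $X_{s_i}$, form a probability measure on $A_k$.
By \eqref{unisolvent} and rescaling, the square linear system \eqref{esteq} is non-singular. Let $P_x$ be the
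Taylor polynomial of $f$ at $x$ of degree $\ell$. Then $\|f-P_x\|\leq Ch^\beta$ on $\sB(x,h)$. The bound follows by
applying \eqref{unisolvent} to the coordinates of $(\widehat P_h-P_x)(x+h\,\cdot)$.
\proofend

\begin{Def}\label{Def_est}
The sequential estimator is $\widehat f_T(x):=\widehat P_{\widehat h}(x)$, where $\widehat h$ is the smallest
bandwidth admissible at $x$. If there is none, then $\widehat f_T(x):=0$.
\end{Def}

The observable weights $w_i$ stand in for the hidden weights $\overline w_i:=\Delta/(Y_{s_i}+\Delta)$.

\begin{Lem}\label{Lem_w}
There is a constant $c_1\in(0,1)$ such that, for any initial value, on the event $\{X_{s_i}\in K^+\}$,
\[
 \EE\big((w_i/\overline w_i)^4\mid\cF_{s_i}\big)\leq C,\qquad \PP(w_i\geq c_1\overline w_i\mid\cF_{s_i})\geq\tfrac12.
\]
\end{Lem}

\noindent{\bf Proof.}
By the Markov property, we may take $i=0$ and start from $(y,x)$ with $x\in K^+$. If $w_0/\overline w_0>u$, then each
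of the first nine increments has norm at most $r:=(\Delta(y+\Delta)/u)^{1/2}$. Put $V_j:=V_{(j-1)\Delta,j\Delta}$.
By Lemma \ref{Lem_dens}(i), given $\cG_{(j-1)\Delta}$, the $j$-th increment has norm at most $r$ with probability
at most $\min\{1,Cr^dV_j^{-d/2}\}\leq CrV_j^{-1/2}$. The $V_j$ are $\cG_0$-measurable. Successive conditioning,
H\"older's inequality and Lemma \ref{Lem_Y}(i), (ii) give
\[
 \PP_{y,x}(w_0/\overline w_0>u)\leq Cr^9\max_{j\leq9}\EE_yV_j^{-9/2}\leq Cu^{-9/2}.
\]
This proves the first claim. Lemma \ref{Lem_Y}(iv) gives $\EE_{y,x}(1/w_0)\leq C/\overline w_0$, and the second claim
follows by Markov's inequality.
\proofend

\begin{Lem}\label{Lem_noise}
For all Borel sets $A\subset K^+$ and all $H>0$, we have $\EE\|D(A,H)\|^2\leq C/H$.
\end{Lem}

\noindent{\bf Proof.}
The variable $m_i:=\one_A(X_{s_i})\min\{\overline w_i,H-\sum_{j<i}\alpha_j\}$ is $\cF_{s_i}$-measurable, and
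\[
 m_i\min\{1,w_i/\overline w_i\}\leq\alpha_i\leq m_i\max\{1,w_i/\overline w_i\}.
\]
By Lemma \ref{Lem_w}, $\EE(\alpha_i\mid\cF_{s_i})\geq cm_i$ and $\EE(\alpha_i^4\mid\cF_{s_i})\leq Cm_i^4$. Since
$\sum_i\alpha_i\leq H$, the first bound gives $\EE\sum_im_i\leq CH$. Let
$O_i:=\sup_{s_i\leq t\leq s_{i+1}}\|X_t-X_{s_i}\|$. By the Cauchy--Schwarz inequality, Lemma \ref{Lem_Y}(iv) and
$m_i\leq\overline w_i$,
\[
 \EE\big(\alpha_i^2(V_{s_i,s_{i+1}}+O_i^2)\mid\cF_{s_i}\big)\leq Cm_i^2\Delta(Y_{s_i}+\Delta)\leq C\Delta^2m_i.
\]
Consequently,
\begin{align}\label{sumsq}
 \sum_{i<n}\EE\big(\alpha_i^2(V_{s_i,s_{i+1}}+O_i^2)\big)\leq C\Delta^2H.
\end{align}
Now $Z_i-f(X_{s_i})$ differs from $(M_{s_{i+1}}-M_{s_{i+1}-\Delta})/\Delta$ by a vector of norm at most $RO_i$. The
weight $\alpha_i$ is bounded and $\cF_{s_{i+1}-\Delta}$-measurable, so the weighted increments of $M$ are
orthogonal. By \eqref{sumsq},
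\[
 H^2\EE\|D(A,H)\|^2\leq\frac{C}{\Delta^2}\sum_{i<n}\EE(\alpha_i^2V_{s_i,s_{i+1}})+Cn\sum_{i<n}\EE(\alpha_i^2O_i^2)
 \leq C(1+n\Delta^2)H.
\]
Finally, $n\Delta^2\leq T\Delta\leq1$.
\proofend

\section{Accumulation of the weights}\label{sec_fill}

For $a\leq1/2$ the weight $S(A)$ arrives in rare, large bursts, so its mean alone says little. The size of a
burst is controlled by
\[
 G(r,\varepsilon):=\int_0^1\min\{1,(r/t)^d\}\,J(t,\varepsilon)\,\dd t,\qquad r>0,\quad\varepsilon\in(0,1].
\]
We shall use the bounds
\begin{align}\label{G}
 G(r,1)\leq1,\qquad
 G(r,\varepsilon)\leq
 \begin{cases}
  C\log^2(\ee/\varepsilon)&\text{if $a=1/2$,}\\ C(r/\varepsilon)^{1-2a}&\text{if $a<1/2$.}
 \end{cases}
\end{align}
The first follows from $J(t,\varepsilon)\leq1/\varepsilon$. For $a=1/2$, use the same inequality for
$t\leq\varepsilon$, and $J(t,\varepsilon)\leq Ct^{-1}\log(\ee/\varepsilon)$ for $\varepsilon<t\leq1$. For $a<1/2$, use
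$J(t,\varepsilon)\leq Ct^{-2a}\varepsilon^{2a-1}$ together with $2a<1<d+2a$.

By \eqref{class} and the assumptions on $\mu$, we can fix a large constant $C_0\geq1$ such that the generator of
$(Y,X)$ maps $W(y,x):=1+C_0y+\|x\|^2$ to a function bounded above by $C-cW$. Hence
\begin{align}\label{lyap}
 \EE_{y,x}W(Y_t,X_t)\leq\ee^{-ct}W(y,x)+C,\qquad t\geq0.
\end{align}

\begin{Pro}\label{Pro_fill}
Let $A\subset K^+$ be a Borel set with $|A|=r^d>0$, and let $H\geq1$ and $\Delta\leq\varepsilon\leq1$. Then, for every
initial value $(y,x)$,
\[
 \PP_{y,x}(S(A)<H)\leq CW(y,x)\ee^{-cT}+C\exp\Big\{-\frac{c\,Tr^dI(\varepsilon)}{H+G(r,\varepsilon)}\Big\}.
\]
\end{Pro}

\noindent{\bf Proof.}
Choose a multiple $t_1$ of $20\Delta$ in $[t_0/2,t_0]$. Put $k:=\lfloor T/t_1\rfloor$ and $W_j:=W(Y_{jt_1},X_{jt_1})$.

First we count visits to a bounded set. By \eqref{lyap}, there are constants $\gamma\in(0,1)$ and $C_1,C_2>1$ such
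that $\EE(W_{j+1}\mid\cF_{jt_1})$ is at most $\gamma W_j$ if $W_j>C_1$, and at most $C_2W_j$ otherwise. Let $N_j$ be the
number of indices $j'<j$ with $W_{j'}\leq C_1$. Then $W_j\gamma^{-j}(\gamma/C_2)^{N_j}$ is a supermartingale. As
$W\geq1$, for a small constant $c_2>0$ we get
\begin{align}\label{visits}
 \PP_{y,x}(N_k\leq c_2k)\leq W(y,x)\gamma^k(C_2/\gamma)^{c_2k}\leq CW(y,x)\ee^{-cT}.
\end{align}

Next we estimate the weight collected in one period. For $j<k$, let $\cI_j$ be the set of the $t_1/(20\Delta)$
indices $i$ with $(j+\frac12)t_1\leq s_i<(j+1)t_1$. Define
\[
 \zeta_i:=\frac{\Delta\one_A(X_{s_i})}{Y_{s_i}+\varepsilon},\qquad
 U_j:=\sum_{i\in\cI_j}\zeta_i\one_{\{w_i\geq c_1\overline w_i\}},\qquad
 e_j:=\sum_{i\in\cI_j}\EE(\zeta_i\mid\cF_{jt_1}).
\]
Then $U_j$ is $\cF_{(j+1)t_1}$-measurable. Since $\varepsilon\geq\Delta$, we have $\zeta_i\leq1$ and
$S(A)\geq c_1\sum_{j<k}U_j$. Lemmas \ref{Lem_w} and \ref{Lem_dens}(ii) give
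\begin{align}\label{first}
 \EE(U_j\mid\cF_{jt_1})\geq\tfrac12e_j,\qquad e_j\geq c\,r^dI(\varepsilon)\one_{\{W_j\leq C_1\}}.
\end{align}
Let $i<i'$ belong to $\cI_j$, and put $t:=s_{i'}-s_i$. Apply Lemma \ref{Lem_dens}(i), then Lemma \ref{Lem_Y}(iii) at
time $s_i+t/2$, and then Lemma \ref{Lem_Y}(ii). Together with \eqref{Jprop}, this gives
\[
 \EE(\zeta_{i'}\mid\cF_{s_i})
 \leq C\Delta\,\EE\bigg(\frac{\min\{1,r^dV_{s_i,s_i+t/2}^{-d/2}\}}{Y_{s_{i'}}+\varepsilon}\,\bigg|\,\cF_{s_i}\bigg)
 \leq C\Delta\min\{1,(r/t)^d\}J(t,\varepsilon).
\]
The right side decreases in $t$, so its sum over $i'$ is at most $CG$, where $G:=G(r,\varepsilon)$. Therefore
\begin{align}\label{second}
 \EE(U_j^2\mid\cF_{jt_1})\leq C(1+G)e_j.
\end{align}

Let $\lambda:=c_3/(H+G)$ with a small constant $c_3>0$. From \eqref{first}, \eqref{second} and the inequality
$\ee^{-u}\leq1-u+u^2/2$, $u\geq0$, we obtain $\EE(\ee^{-\lambda U_j}\mid\cF_{jt_1})\leq\ee^{-\lambda e_j/4}$. Hence
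\[
 \EE_{y,x}\exp\Big\{\lambda\sum_{j<k}(e_j/4-U_j)\Big\}\leq1.
\]
On the event $\{S(A)<H,\ N_k>c_2k\}$, the exponent is at least $c\lambda Tr^dI(\varepsilon)-c_3/c_1$. Markov's
inequality and \eqref{visits} complete the proof.
\proofend

\section{Asymptotic behaviour of the sequential estimator}\label{sec_upper}

\begin{Thm}\label{Thm_upper}
Under the assumptions of Section \ref{sec_prel}, for large $T$ and all $0\leq\Delta\leq1/T$,
\[
 \sup_{f\in\cH}\,\sup_{x\in K}\,\EE_f\|\widehat f_T(x)-f(x)\|\leq Ch_*(T,\Delta)^\beta.
\]
Consequently, the same bound holds for $\sup_{f\in\cH}\EE_f\int_K\|\widehat f_T(x)-f(x)\|\,\dd x$.
\end{Thm}

\noindent{\bf Proof.}
For large $T$ we have $h_*(T,\ee^{-T})=h_*(T,0)$, so we may suppose that $\Delta>0$. We first show that, for dyadic
$h\in[h_*,1]$,
\begin{align}\label{notadm}
 \PP(h\text{ is not admissible at }x)\leq C\ee^{-cT}+C\exp\{-c(h/h_*)^\nu\}.
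\end{align}
Apply Proposition \ref{Pro_fill} to each $A_k$, with $H=h^{-2\beta}$ and $r\asymp h$. We bound
$\Theta:=Tr^dI(\varepsilon)/(H+G(r,\varepsilon))$ from below by means of \eqref{Iorder} and \eqref{G}.
\begin{itemize}
\item If $a>1/2$, take $\varepsilon=1$. Then $\Theta\geq cTh^{2\beta+d}$.
\item If $a=1/2$, take $\varepsilon=\max\{\Delta,\exp(-h^{-\beta})\}$. Then $G(r,\varepsilon)\leq CH$, and
 \[\Theta\geq c\min\{Th^{2\beta+d}\log(1/\Delta),\,Th^{\beta+d}\}.\]
\item If $a<1/2$, take $\varepsilon=\Delta$. Then
 \[\Theta\geq c\min\{Th^{2\beta+d}\Delta^{2a-1},\,Th^{\kappa}\}.\]
\end{itemize}
All the exponents of $h$ here are at least $\nu$. By \eqref{hstar}, in each case $\Theta\geq c(h/h_*)^\nu$, which
proves \eqref{notadm}.

By Lemmas \ref{Lem_exist} and \ref{Lem_noise}, for every dyadic $h\leq1$,
\begin{align}\label{fixedh}
 \EE\big(\|\widehat P_h(x)-f(x)\|^2\one_{\{h\text{ is admissible at }x\}}\big)\leq Ch^{2\beta}.
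\end{align}
The Cauchy--Schwarz inequality then yields
\[
 \EE\|\widehat f_T(x)-f(x)\|\leq C\sum_hh^\beta\,\PP(\widehat h=h)^{1/2}+C\PP(1\text{ is not admissible at }x).
\]
The terms with $h\leq2h_*$ add up to at most $Ch_*^\beta$. If $\widehat h=h>2h_*$, then $h/2$ is not admissible. So, by
\eqref{notadm}, all the remaining terms add up to at most
\[
 C\ee^{-cT}+Ch_*^\beta\sum_{h\geq h_*}(h/h_*)^\beta\exp\{-c(h/h_*)^\nu\}\leq C\ee^{-cT}+Ch_*^\beta.
\]
Finally, $\ee^{-cT}\leq Ch_*^\beta$ by \eqref{hlow}.
\proofend

\begin{Rem}
If $a<1/2$ and $\Delta=0$, adaptation to the smoothness costs nothing in the rate: the estimator built with a value
$\overline\beta$ attains $T^{-\beta/\kappa}$ on $\cH(\beta,R)$ for every $\beta\in[1,\overline\beta]$. Indeed,
$h_*=T^{-1/\kappa}$ does not depend on the smoothness, and the only property of $f$ used for \eqref{notadm} is
\eqref{class}. Also \eqref{fixedh} still holds, since the bias is $O(h^\beta)$ and the stochastic error is
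$O(h^{\overline\beta})$.
\proofend
\end{Rem}

\section{Optimality of the rate}\label{sec_lower}

Let $\QQ_f$ be the joint law of the observation and of $(Y_t)_{t\in[0,T]}$ when the drift is $f$. The next
proposition says when a local perturbation of the drift cannot be detected.

\begin{Pro}\label{Pro_TV}
There is a constant $h_0\in(0,1/2)$ with the following property. Let $T$ be large, $0\leq\Delta\leq1/T$, $0<h\leq h_0$
and $Th^{d-1}\geq1$. Let $x\in K$, and let $f,g\in\cH$ satisfy $\|f-g\|\leq h^\beta\one_{\sB(x,h)}$ pointwise. Then
\begin{enumerate}
\item[{\rm(i)}] $\TV(\QQ_f,\QQ_g)^3\leq CTh^{2\beta+d}$ \ if $a>1/2$,
\item[{\rm(ii)}] $\TV(\QQ_f,\QQ_g)^3\leq CTh^{\beta+d}$ \ if $a=1/2$,
\item[{\rm(iii)}] $\TV(\QQ_f,\QQ_g)^3\leq CTh^{\kappa}$ \ if $a<1/2$,
\item[{\rm(iv)}] $\TV(\QQ_f,\QQ_g)^3\leq CTh^{2\beta+d}I(\Delta)$ \ if $\Delta>0$.
\end{enumerate}
\end{Pro}

\noindent{\bf Proof.}
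Let $X$ be the solution with drift $g$. By Lemma \ref{Lem_occ} and \eqref{theta},
\begin{align}\label{occ}
 \EE\int_0^{T+1}\frac{\one_{\sB(x,2h)}(X_t)}{Y_t+\varepsilon}\,\dd t\leq CTh^dI(\varepsilon),\qquad\varepsilon\in(0,1].
\end{align}
For (i)--(iii) we use Lemma \ref{Lem_Gir} with
\begin{align}\label{control}
 u_t:=Y_t^{-1/2}\one_{\{Y_t>\varepsilon\}}\,\Sigma^{-1}(g-f)(X_t).
\end{align}

If $a>1/2$, take $\varepsilon=0$ in \eqref{control}. By Lemma \ref{Lem_Y}(iii), almost surely $Y_t>0$ for almost all
$t$. Hence the process $\widetilde X$ of Lemma \ref{Lem_Gir} equals $X$. Letting $\varepsilon\downarrow0$ in \eqref{occ}
gives $\EE\int_0^T\|u_t\|^2\,\dd t\leq CTh^{2\beta+d}$, and (i) follows.

Now let $a\leq1/2$ and $0<\varepsilon\leq h$. Put
\[
 \tau:=\inf\{t\geq0:Y_t\leq\varepsilon,\ X_t\in\sB(x,h)\}.
\]
Since $\widetilde X=X$ up to time $\tau$, Lemma \ref{Lem_Gir} and \eqref{occ} give
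\begin{align}\label{TVhit}
 \TV(\QQ_f,\QQ_g)\leq\PP(\tau\leq T)+C\big(Th^{2\beta+d}I(\varepsilon)\big)^{1/3}.
\end{align}
To bound the hitting probability, work on $\{\tau\leq T\}$. For a constant $\gamma\in(0,1)$ put
\[
 \tau':=\min\big\{\tau+\gamma h,\ \inf\{t\geq\tau:\|X_t-x\|\geq2h\}\big\},\qquad
 \Lambda:=\int_\tau^{\tau'}\frac{\dd t}{Y_t+\varepsilon}.
\]
By \eqref{occ},
\begin{align}\label{Lambda}
 \EE(\Lambda\one_{\{\tau\leq T\}})\leq CTh^dI(\varepsilon).
\end{align}
As $Y_\tau\leq h$, Lemma \ref{Lem_Y}(iv) gives $\PP(\tau'<\tau+\gamma h\mid\cF_\tau)\leq C\gamma^2$. We fix $\gamma$ so
that this is at most $1/4$.

For (iii), take $\varepsilon=h$. By Lemma \ref{Lem_Y}(iv), with conditional probability at least $1/2$ we have both
$\tau'=\tau+\gamma h$ and $V_{\tau,\tau+\gamma h}\leq Ch^2$. On that event Jensen's inequality gives
\[
 \Lambda\geq\frac{(\gamma h)^2}{V_{\tau,\tau+\gamma h}+\gamma h^2}\geq c.
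\]
By \eqref{Lambda}, $\PP(\tau\leq T)\leq CTh^dI(h)\leq CTh^\kappa$. A probability is at most its cube root, so
\eqref{TVhit} proves (iii).

For (ii), take $\varepsilon=\exp(-h^{-\beta})$. Then $\varepsilon\leq h$ and $I(\varepsilon)\leq Ch^{-\beta}$. Let
$l(y):=\log(1+y/\varepsilon)$. Since $\mu(y)\leq\frac12+by$ and $\varepsilon l(y)\leq y$,
\[
 \cL(l^2)(y)\leq\frac{y+\varepsilon l(y)}{(y+\varepsilon)^2}+2b\,l(y)\leq\frac2{y+\varepsilon}+2b\,l(y).
\]
We have $l(Y_\tau)\leq1$. For $s\leq1$, Jensen's inequality gives
$\EE(l(Y_{\tau+s})\mid\cF_\tau)\leq\log(1+C/\varepsilon)\leq Ch^{-\beta}$. So It\^o's formula and Fatou's lemma yield
\begin{align}\label{ito}
 \EE(l(Y_{\tau'})^2\mid\cF_\tau)\leq1+2\EE(\Lambda\mid\cF_\tau)+Ch^{1-\beta}.
\end{align}
Lemma \ref{Lem_Y}(iii) with $\lambda=h^{-2}$ shows that $\PP(Y_{\tau+\gamma h}\leq h^2\mid\cF_\tau)\leq Ch\leq1/4$ if
$h_0$ is small. The left side of \eqref{ito} is then at least $\frac12l(h^2)^2$, which exceeds $\frac18h^{-2\beta}$
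for small $h_0$. Decreasing $h_0$ once more, we get $\EE(\Lambda\mid\cF_\tau)\geq ch^{-2\beta}$. By \eqref{Lambda},
$\PP(\tau\leq T)\leq CTh^{\beta+d}$, and \eqref{TVhit} proves (ii).

For (iv), the two solutions need to agree only at the times $i\Delta$. This lets us postpone the compensation of
$g-f$ to those moments of each sampling interval at which $Y$ is large. Fix a sampling interval
$[t',t'']=[i\Delta,(i+1)\Delta]\subset[0,T]$, and put $v_s:=V_{s,t''}>0$ for $s\in[t',t'')$. Let $\chi$ solve
\[
 \chi_s=v_s\int_{t'}^s\frac{\phi_r}{v_r}\,\dd r,\qquad\text{where}\quad\phi_r:=g(X_r)-f(X_r-\chi_r).
\]
Since $v_s/v_r\leq1$ for $r\leq s$ and $f$ is Lipschitz, Picard iteration gives a unique solution, and it is
$(\cG_s)$-adapted. Write $\iota_r:=\one_{\sB(x,h)}(X_r)$. We have
$\|\phi_r\|\leq h^\beta\iota_r+R\int_{t'}^r\|\phi_s\|\,\dd s$, so Gronwall's lemma gives
\begin{align}\label{phi}
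 \|\phi_r\|\leq Ch^\beta\Big(\iota_r+\int_{t'}^r\iota_s\,\dd s\Big)\leq Ch^\beta.
\end{align}
By dominated convergence, $\chi_s\to0$ as $s\uparrow t''$. Define
\[
 u_s:=\sqrt{Y_s}\,\Sigma^{-1}\int_{t'}^s\frac{\phi_r}{v_r}\,\dd r,\qquad s\in[t',t'').
\]
Then $\chi_s'=\phi_s-\sqrt{Y_s}\,\Sigma u_s$. Do this on every sampling interval, and put $u:=0$ after the last one.
Up to the last observation time, $X-\chi$ solves the equation for $\widetilde X$ in Lemma \ref{Lem_Gir}. It equals
$X$ at all observation times.

It remains to bound the energy of $u$. By Fubini's theorem and \eqref{phi},
\begin{align*}
 \int_{t'}^{t''}\|u_s\|^2\,\dd s
 &\leq C\iint_{t'<r<r'<t''}\frac{\|\phi_r\|\,\|\phi_{r'}\|}{v_r}\,\dd r\,\dd r'\\
 &\leq Ch^{2\beta}\int_{t'}^{t''}\Big(\iota_r+\int_{t'}^r\iota_s\,\dd s\Big)\frac{t''-r}{v_r}\,\dd r.
\end{align*}
Lemma \ref{Lem_Y}(ii) gives $\EE((t''-r)/v_r\mid\cF_r)\leq C/(Y_r+t''-r)$. So Lemma \ref{Lem_occ} applies with
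$\varepsilon=t''-r$, and
\begin{align*}
 \EE\int_{t'}^{t''}\|u_s\|^2\,\dd s
 &\leq Ch^{2\beta}\int_{t'}^{t''}\Big(\vartheta_h(r)+\int_{t'}^r\vartheta_h(s)\,\dd s\Big)I(t''-r)\,\dd r\\
 &\leq Ch^{2\beta}I(\Delta)\int_{t'}^{t''}\vartheta_h(r)\,\dd r.
\end{align*}
The last step uses $\int_0^\Delta I(s)\,\dd s\leq C\Delta I(\Delta)$, which follows from \eqref{Iorder}. It also uses
Chebyshev's integral inequality for the non-increasing function $\vartheta_h$ and the increasing function
$I(t''-\cdot)$. Summing over the intervals and applying \eqref{theta} and Lemma \ref{Lem_Gir}, we obtain (iv).
\proofend

\begin{Thm}\label{Thm_lower}
Under the assumptions of Section \ref{sec_prel}, for large $T$, all $0\leq\Delta\leq1/T$ and all $x\in K$,
\begin{gather*}
 \inf_{\widetilde f}\,\sup_{f\in\cH}\,\EE_f\|\widetilde f(x)-f(x)\|\geq c\,h_*(T,\Delta)^\beta,\\
 \inf_{\widetilde f}\,\sup_{f\in\cH}\,\EE_f\int_K\|\widetilde f(z)-f(z)\|\,\dd z\geq c\,h_*(T,\Delta)^\beta.
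\end{gather*}
The infima run over all estimators based on the observation and on $(Y_t)_{t\in[0,T]}$. These may depend on $\mu$,
$\varrho$ and $\Sigma$.
\end{Thm}

\noindent{\bf Proof.}
Put $h:=\eta h_*$ with a constant $\eta\in(0,1)$. For large $T$ we have $h\leq h_0$ and, by \eqref{hlow},
$Th^{d-1}\geq1$. Use the part of Proposition \ref{Pro_TV} that corresponds to the term defining $h_*$ in
\eqref{hstar}. For all pairs $f,g$ as in that proposition, it gives $\TV(\QQ_f,\QQ_g)^3\leq C\eta^\nu$. We fix $\eta$ so
that $\TV(\QQ_f,\QQ_g)\leq1/2$.

Let $\psi:\RR^d\to\RR^d$ be smooth, supported in the open unit ball, and such that $\|\psi\|\leq\|\psi(0)\|=1$. Given
disjoint balls $\sB(x_j,h)$ with $x_j\in K$, and $\omega_j\in\{0,1\}$, define
\begin{align}\label{bumps}
 f_\omega(z):=-z+c_0h^\beta\sum_j\omega_j\,\psi\Big(\frac{z-x_j}h\Big).
\end{align}
Since $\beta\geq1$ and $R\geq2$, all these functions lie in $\cH$ if the constant $c_0\in(0,1)$ is small. If $\omega$ and
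$\omega'$ differ in one coordinate, then $\TV(\QQ_{f_\omega},\QQ_{f_{\omega'}})\leq1/2$. Integrating the triangle
inequality against the minimum of these two measures, we get for every $z$
\[
 \EE_{f_\omega}\|\widetilde f(z)-f_\omega(z)\|+\EE_{f_{\omega'}}\|\widetilde f(z)-f_{\omega'}(z)\|
 \geq\tfrac12\|f_\omega(z)-f_{\omega'}(z)\|.
\]
With one ball centred at $x$, and $z=x$, this proves the first claim. For the second, take at least $ch^{-d}$ disjoint
balls inside $K$. Integrate the inequality over the ball on which $f_\omega$ and $f_{\omega'}$ differ, and average over
$\omega$. Each ball then contributes at least $ch^{\beta+d}$ to the average risk.
\proofend

\section{Testing for an affine drift}\label{sec_test}

In this section $a<1/2$, the path $(X_t)_{t\in[0,T]}$ is observed, and $p\in[1,\infty]$. Constants may also depend on
$p$. We test
\[
 \cH_0:=\{f\in\cH:f\text{ is affine on }K\}\quad\text{against}\quad
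 \cH_1(\rho):=\Big\{f\in\cH:\inf_{P\text{ affine}}\|f-P\|_{L^p(K)}\geq\rho\Big\}.
\]

We use the weights of Section \ref{sec_est} with step $\Delta=\ee^{-T}$. Put
\[
 N:=\lceil\ee^{\sqrt T}\rceil,\qquad H:=N^{d+2},\qquad\eta:=N^{-1/2}.
\]
Partition $K$ into $N^d$ cubes $Q$ of side $1/N$, with centres $x_Q$. Call $Q$ \emph{full} if $S(Q)\geq H$, and then
put $\overline Z_Q:=H^{-1}\sum_i\alpha_i(Q,H)Z_i$. Let $\varphi_T:=0$ if some affine map $P$ satisfies
\[
 \|\overline Z_Q-P(x_Q)\|\leq\eta\qquad\text{for all full cubes }Q,
\]
and let $\varphi_T:=1$ otherwise. This test depends on none of $\mu,\varrho,\Sigma,\beta,R,p$.

\begin{Thm}\label{Thm_test}
Under the assumptions of Section \ref{sec_prel}, suppose that $a<1/2$ and that $X$ is observed continuously. Put
$\sigma:=\kappa/(\beta+d/p)$ and $\rho_T:=T^{-1/\sigma}$.
\begin{enumerate}
\item[{\rm(i)}] We have $\sup_{f\in\cH_0}\PP_f(\varphi_T=1)\to0$ as $T\to\infty$, and for every $\lambda>0$,
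 \[
  \limsup_{T\to\infty}\ \sup_{f\in\cH_1(\lambda\rho_T)}\PP_f(\varphi_T=0)\leq C\exp\{-c\lambda^\sigma\}.
 \]
\item[{\rm(ii)}] For all tests $\widetilde\varphi_T$ based on $(Y_t,X_t)_{t\in[0,T]}$ and every $\lambda>0$,
 \[
  \liminf_{T\to\infty}\Big(\sup_{f\in\cH_0}\PP_f(\widetilde\varphi_T=1)
  +\sup_{f\in\cH_1(\lambda\rho_T)}\PP_f(\widetilde\varphi_T=0)\Big)\geq1-C\lambda^{\sigma/3}.
 \]
\end{enumerate}
Thus $\rho_T=T^{-(\beta+d/p)/(d-1+2a)}$ is the minimax separation rate.
\end{Thm}

\noindent{\bf Proof.}
We fix $\lambda$, and the threshold for large $T$ may depend on it.

(i) Let $E_1$ be the event that $\|\overline Z_Q-f(x_Q)\|\leq\eta$ for all full cubes. For a full cube,
$\|\overline Z_Q-f(x_Q)\|\leq\|D(Q,H)\|+C/N$. By Lemma \ref{Lem_noise},
\[
 \PP_f(E_1^c)\leq\frac{CN^d}{H\eta^2}=\frac CN
\]
for large $T$. If $f\in\cH_0$, then $\varphi_T=0$ on $E_1$. This proves the first claim.

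Now let $f\in\cH_1(\lambda\rho_T)$. Choose a multiple $T'$ of $10\Delta$ in $[T/3,T/2]$. Write $S=S'+S''$, where $S'$ and
$S''$ come from the blocks before and after $T'$. Let $A\subset K$ be a Borel set with $|A|=r^d$ and $r\geq1/N$. For
large $T$ we have $N^dH\leq(r/\Delta)^{1-2a}$. So Proposition \ref{Pro_fill} with $\varepsilon=\Delta$, the Markov
property and \eqref{G} give
\begin{align}
 \PP(S'(A)<N^dH)&\leq C\ee^{-cT}+C\exp\{-cTr^\kappa\},\label{half1}\\
 \PP(S''(A)<N^dH\mid\cF_{T'})&\leq CW(Y_{T'},X_{T'})\ee^{-cT}+C\exp\{-cTr^\kappa\}.\label{half2}
\end{align}
In \eqref{half2} the set $A$ may be chosen on the basis of $\cF_{T'}$. A set with $S'(A)\geq N^dH$ meets a cube with
$S'(Q)\geq H$, and likewise for $S''$. Any such cube is full.

Fix $d+1$ balls in $K$ with affinely independent centres. Take them so small that
\begin{align}\label{affine}
 \sup_K\|P\|\leq C\max_{0\leq k\leq d}\|P(z_k)\|
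\end{align}
for all affine $P$, whenever $z_k$ lies in the $k$-th ball with its radius doubled. Let $E_2\in\cF_{T'}$ be the event
that each of these balls meets a cube with $S'(Q)\geq H$. By \eqref{half1}, $\PP_f(E_2)\to1$ uniformly in $f$.

On $E_2$, pick for each ball the first such cube in a fixed enumeration. Let $P^*$ be the affine map that agrees with
$f$ at the centres of these $d+1$ cubes. It is $\cF_{T'}$-measurable. By \eqref{affine}, its supremum on $K$ and its
Lipschitz constant are at most $C$.

Suppose that $E_1\cap E_2$ occurs and that $\varphi_T=0$, with $P$ as in the definition of the test. Then
$\|f-P\|\leq2\eta$ at the centres of all full cubes. By \eqref{affine}, $\|P-P^*\|\leq C\eta$ on $K$. Hence
$\|f-P^*\|\leq C_3\eta$ on every full cube, for some constant $C_3$. On $E_2$ define
\[
 A^*:=\{z\in K:\|f(z)-P^*(z)\|>C_3\eta\},\qquad r:=|A^*|^{1/d}.
\]
We have shown that
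\begin{align}\label{incl}
 E_1\cap E_2\cap\{\varphi_T=0\}\subset E_2\cap\{S''(A^*)<N^dH\}.
\end{align}

Next we show that $A^*$ cannot be too small. We claim that
\begin{align}\label{remez}
 \sup_K\|f-P^*\|\leq C(\eta+r^\beta).
\end{align}
This is clear if $r=0$ or $r^d\geq1/2$. Otherwise each point of $K$ lies in a cube $Q'\subset K$ of volume $2r^d$. On
$Q'$, the function $f-P^*$ is within $Cr^\beta$ of a polynomial of degree at most $\max\{\ell,1\}$. This polynomial is
therefore bounded by $C(\eta+r^\beta)$ on $Q'\setminus A^*$, which fills at least half of $Q'$. But a polynomial of
given degree that is bounded by $1$ on half of a cube is bounded by a constant on the whole cube. If not, scaling and
compactness would produce a non-zero polynomial vanishing on a set of positive measure. This proves \eqref{remez}.

It follows that
\[
 \lambda\rho_T\leq\|f-P^*\|_{L^p(K)}\leq C_3\eta+r^{d/p}\sup_K\|f-P^*\|\leq C(\eta+r^{\beta+d/p}).
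\]
Since $\eta=o(\rho_T)$, for large $T$ we get $Tr^\kappa\geq c\lambda^\sigma$, and in particular $r\geq1/N$. The second
claim of (i) now follows from \eqref{incl}, \eqref{half2} and \eqref{lyap}.

(ii) Let $f(z):=-z$, which belongs to $\cH_0$. Let $g$ be the function \eqref{bumps} with a single bump, placed at the
centre of $K$. As $\psi$ is not affine on the unit ball, scaling shows that $g\in\cH_1(c_4h^{\beta+d/p})$ for a constant
$c_4>0$. Choose $h$ with $c_4h^{\beta+d/p}=\lambda\rho_T$. Then $Th^\kappa=(\lambda/c_4)^\sigma$, and for large $T$ we
have $h\leq h_0$ and $Th^{d-1}\geq1$. The two error probabilities add up to at least $1-\TV(\QQ_f,\QQ_g)$, so
Proposition \ref{Pro_TV}(iii), for continuous time observation, gives the claim.
\proofend

\appendix
\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{A total variation bound}

The measures $\QQ_f$ and $\QQ_g$ of Section \ref{sec_lower} need not be equivalent. The following standard consequence
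of Girsanov's theorem lets us compare them without a likelihood ratio.

\begin{Lem}\label{Lem_Gir}
Let $f,g\in\cH$, and let $(Y,X)$ solve \eqref{model} with drift $g$. Let $u$ be an $\RR^d$-valued
$(\cG_t)$-progressively measurable process with $m:=\EE\int_0^T\|u_t\|^2\,\dd t<\infty$. Let $\widetilde X$ solve
\[
 \widetilde X_t=x_0+\int_0^tf(\widetilde X_s)\,\dd s+M_t+\int_0^t\sqrt{Y_s}\,\Sigma u_s\,\dd s,\qquad t\in[0,T].
\]
Then
\[
 \TV(\QQ_f,\QQ_g)\leq\PP(\widetilde X_t\neq X_t\text{ at some observation time }t)+2m^{1/3}.
\]
\end{Lem}

\noindent{\bf Proof.}
The case $m=0$ is immediate, so let $m>0$. Let $u'$ equal $u$ until $\int_0^t\|u_s\|^2\,\dd s$ reaches $m^{2/3}$, and
zero afterwards. Let $X'$ be the corresponding solution. By Markov's inequality, $X'=\widetilde X$ on $[0,T]$ with
probability at least $1-m^{1/3}$. By Novikov's criterion,
\[
 \frac{\dd\PP'}{\dd\PP}:=\exp\Big\{-\int_0^T\langle u'_t,\dd B_t\rangle-\frac12\int_0^T\|u'_t\|^2\,\dd t\Big\}
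\]
defines a probability measure that agrees with $\PP$ on $\cG_0$. Under $\PP'$, the process $B_t+\int_0^tu'_s\,\dd s$,
$t\leq T$, is a $(\cG_t)$-Wiener process, and so it is independent of $L$. Therefore, under $\PP'$, the pair $(Y,X')$ has
the law of the solution of \eqref{model} with drift $f$. The relative entropy of $\PP$ with respect to $\PP'$ is
$\frac12\EE\int_0^T\|u'_t\|^2\,\dd t\leq\frac12m^{2/3}$. Pinsker's inequality gives $\TV(\PP,\PP')\leq\frac12m^{1/3}$, and
the triangle inequality finishes the proof.
\proofend

\end{document}
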